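# The price of small construction folds: oracle bounds for multiple predicting cross-validation in Gaussian linear models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Multiple predicting cross-validation (MPCV) fits each candidate separately on $K$ disjoint folds and validates the average of the fits. We ask how close such an average can come to the best estimator based on all $n$ observations, when the learners and the rule that selects among $M$ candidates are arbitrary. For $s$-sparse regression with $p$ variables and Gaussian errors, the best worst-case loss is asymptotically $K$ times the full-sample value, exactly as if all folds but one were discarded. This holds when $p/s\to\infty$, $\log K=o(\log(p/s))$ and $\log M=o(s\log(p/s))$, for orthonormal designs and for standard Gaussian designs with $K^2s\log p=o(n)$. The order of $\log M$ is sharp, since MPCV over all subsets attains the full-sample rate when the folds are well conditioned. For every convex parameter set with balanced folds, a suitable learner loses at most a factor $\lceil\sqrt K\rceil$. For the unit ball of a norm, the worst factor over balanced designs and quadratic losses is bounded above and below in terms of its type 2 constant. The results concern the averaged predictor, not a later refit.

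**KEYWORDS** Cross-validation; divide and conquer; minimax risk; oracle inequality; sparsity

## 1. Introduction

Cross-validation (CV), as formulated by Stone (1974) and Geisser (1975), divides a sample between model construction and model validation. Shao (1993) showed that consistent variable selection calls for giving nearly all of it to validation. Jung (2018) turned this principle into *MPCV*: every candidate is fitted on each single fold, and each observation is predicted by the mean of the $K-1$ fits that did not use it. The hope is that averaging and accurate validation together make up for the small construction samples. Jung suggested $K\approx\log n$, and left open how this balance depends on the structure of the problem.

The mean of fits on disjoint folds is also the basic divide-and-conquer estimator. For moderate $K$ it retains the full-sample rate in smooth parametric models and in kernel ridge regression (Zhang, Duchi, and Wainwright 2013, 2015), and in the latter it can be tuned optimally (Xu, Shang, and Cheng 2019). Averaged isotonic fits, on the other hand, lose worst-case accuracy (Banerjee, Durot, and Sen 2019). In sparse regression, Lee et al. (2017) and Battey et al. (2018) reach the full-sample rate by thresholding *after* averaging.

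Less is known for arbitrary learners. Communication lower bounds (Braverman et al. 2016) do not apply, because a fold may report a vector with unlimited precision. The closest work is that of Derumigny and Schmidt-Hieber (2023). Their bias–variance inequality for sparse normal means gives a lower bound for one fixed learner when $s$ is well below $\sqrt p$. A moment bound for each learner, however, does not control the best of many, and that is what CV selects.

We prove an exponential bound that does. In sparse regression there are signals that the full sample estimates with relative squared error about $1/K$, but of which no averaged candidate explains any fixed fraction. Under the design and growth conditions in the abstract, this makes $K-1$ folds worthless in the worst case, even at the level of the leading constant. Validation repairs the loss only when the logarithm of the number of candidates is of the same order as for exhaustive subset search. These results are in Section 2.2.

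Convex models behave differently. In Section 2.3 we show that, with balanced folds and Gaussian errors, the price of $K$ folds never exceeds $\lceil\sqrt K\rceil$. For symmetric convex bodies, its worst case is governed by a Rademacher type 2 constant. This is a counterpart, for averages of nonlinear learners, of the theory of when linear estimators are nearly minimax (Donoho, Liu, and MacGibbon 1990; Juditsky and Nemirovski 2018). Section 3 computes the price for $\ell_1$ balls and smoothness classes, and Section 4 discusses the limits of the results. Proofs are in the Appendix.

## 2. Oracle bounds for multiple predicting cross-validation

### 2.1. MPCV in the linear model

Let $n=Km$ with $K\ge2$. The $k$th fold $\mathcal D_k=(\mathbf X_k,\mathbf Y_k)$ follows

$$\mathbf Y_k=\mathbf X_k\beta+\xi_k,\qquad \xi_k\sim N(0,\sigma^2\mathbf I_m),\quad \beta\in\mathbb R^p, \tag{1}$$

independently over $k$. Write $\hat\beta_{k,j}$ for the fit of candidate $j$ on fold $k$. *MPCV* selects the $j$ that minimises

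$$\frac1n\sum_{k=1}^K\|\mathbf Y_k-\mathbf X_k\bar\beta_{(-k),j}\|^2,\qquad \bar\beta_{(-k),j}=\frac1{K-1}\sum_{l\ne k}\hat\beta_{l,j}. \tag{2}$$

The mean of the $K$ predictors scored in (2) is $\bar\beta_j=K^{-1}\sum_k\hat\beta_{k,j}$. More generally, a *fold average* is any statistic

$$\bar\beta=\frac1K\sum_{k=1}^K f_k(\mathcal D_k). \tag{3}$$

The measurable maps $f_k$ are unrestricted. They may differ between folds, use $\sigma$, $K$ and the parameter set, and share a random seed that is independent of the data.

For a parameter set $\Theta$, define

$$\mathcal R_{K,M}(\Theta)=\inf\,\sup_{\beta\in\Theta}E\|\bar\beta_{\hat\jmath}-\beta\|^2,$$

where the infimum is over all lists of $M$ fold averages and all rules $\hat\jmath$ based on the whole sample. Let $R_n(\Theta)$ be the ordinary minimax risk with $n$ observations. Then $R_n\le\mathcal R_{K,M}\le\mathcal R_{K,1}\le R_m$. We call $\mathcal R_{K,M}/R_n$ the *price* of $K$ folds. It is the smallest factor with which a validated fold average can match the full-sample minimax risk.

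We use the following conditions on the design.

(C1) Fold $k$ is reduced to $V_k=A\beta+\sigma m^{-1/2}Z_k$, where $A$ is a known matrix and the $Z_k$ are independent standard normal vectors.

(C2) Condition (C1) holds with $A=\mathbf I_p$.

(C3) The entries of the $\mathbf X_k$ are independent $N(0,1)$ variables, independent of the errors.

(C4) The design is fixed, and $\|b\|^2/2\le\|\mathbf X_kb\|^2/m\le2\|b\|^2$ for all $k$ and all $2s$-sparse $b$.

Condition (C1) is the sufficient reduction of (1) for *balanced* folds, that is, when $\mathbf X_k'\mathbf X_k=mA'A$ for every $k$. Thus (C2) is the orthonormal design. Taken as a sequence model, it places no limit on $p$.

Under (C3), our lower bounds also cover learners that output nonlinear predictors $f$, such as trees or networks. Indeed $b(f)=E\{xf(x)\}$ is linear in $f$, and $E\{f(x)-x'\beta\}^2\ge\|b(f)-\beta\|^2$.

Below, $c$ and $C$ are positive constants, universal unless stated otherwise.

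### 2.2. Theoretical properties under the sparse model

Let $\Theta_s$ be the set of vectors with at most $s$ non-zero entries. Divide the first $sN\le p$ coordinates into $s$ blocks of size $N$, with $N=\lfloor p/s\rfloor$ unless stated otherwise. A *selection* is a set $\alpha$ containing at most one coordinate from each block. Write $\alpha\perp\gamma$ if two selections use disjoint blocks. Let $\pi_a$ be the law of $\beta=a\mathbf 1_\theta$, where $\theta$ contains one uniformly chosen coordinate from every block, independently.

For a complex function $G$ of selections and $\alpha\perp\gamma$, put

$$\Delta_\alpha G(\gamma)=\sum_{\delta\subset\alpha}(-1)^{|\alpha\setminus\delta|}G(\gamma\cup\delta).$$

Call $G$ *$w$-bounded* if $\sum_{\alpha\perp\gamma}w^{-|\alpha|}|\Delta_\alpha G(\gamma)|^2\le1$ for every $\gamma$. The sum includes $\alpha=\emptyset$.

**Lemma 2.1:** *If $G$ is $w_1$-bounded and $H$ is $w_2$-bounded, then $GH$ is $(w_1+w_2)$-bounded.*

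The characteristic function of a fit on one fold will be $w$-bounded, where $w$ plays the role of the chi-square divergence caused by one non-zero coefficient. For the whole sample that divergence is $(1+w)^K-1$. But the characteristic function of (3) is a product, so it is $Kw$-bounded. The gap between these two quantities is the information that averaging destroys.

**Theorem 2.2:** *Suppose that (C2) holds, or that (C3) holds with $s\le m$ and $sa^2\le\sigma^2/2$. Put*

$$\mu^2=\frac{ma^2}{\sigma^2},\qquad \eta=\frac{1+K(e^{6\mu^2}-1)}{N}.$$

*If $\beta\sim\pi_a$, then for any $M$ fold averages and any $0<\varepsilon\le1$,*

$$\mathrm{Prob}\Big(\min_{j\le M}\|\bar\beta_j-\beta\|^2\le(1-\varepsilon)\|\beta\|^2\Big)\le M\Big(\frac{e\eta}{\varepsilon}\Big)^{\varepsilon s/2}. \tag{4}$$

No moment or stability condition is placed on the learners. Because of the minimum, (4) applies even to a selection rule that knows $\beta$. With $KM$ in place of $M$, it also covers all the predictors $\bar\beta_{(-k),j}$ scored in (2).

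**Corollary 2.3:** *Let $p\ge900Ks$ and $M\le(N/K)^{s/32}$. Under (C2),*

$$\frac1{130}\,\frac{\sigma^2Ks}{n}\log\frac NK\ \le\ \mathcal R_{K,M}(\Theta_s)\ \le\ 3\,\frac{\sigma^2Ks}{n}\log\frac NK .$$

*The lower bound also holds under (C3) if $m\ge s\log N$.*

We next find the leading constant. Put $\psi_n=2\sigma^2s\log(p/s)/n$ and let $p/s\to\infty$. We use two facts from Su and Candès (2016, Section 1). Under (C2), $R_n(\Theta_s)\sim\psi_n$. Under (C3) with $s\log p=o(n)$, for each $\varepsilon>0$ some estimator has loss at most $(1+\varepsilon)\psi_n$ with probability tending to one, uniformly over $\Theta_s$.

**Theorem 2.4:** *Let $p/s\to\infty$, $\log K=o(\log(p/s))$ and $\log M=o(s\log(p/s))$. Suppose that (C2) holds, or that (C3) holds with $K^2s\log p=o(n)$. Fix $0<\varepsilon<1$ and let $\beta\sim\pi_a$ with $a^2=2(1-\varepsilon)\sigma^2m^{-1}\log N$. Then, for any $M$ fold averages,*

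$$\mathrm{Prob}\Big(\min_{j\le M}\|\bar\beta_j-\beta\|^2\le(1-\varepsilon)\|\beta\|^2\Big)\to0. \tag{5}$$

*In particular, under (C2),*

$$\mathcal R_{K,M}(\Theta_s)\sim R_{n/K}(\Theta_s)\sim K\,R_n(\Theta_s). \tag{6}$$

Here $\|\beta\|^2\sim(1-\varepsilon)K\psi_n$, while one fold alone attains loss $(1+\varepsilon)K\psi_n$. So under (C3) the factor $K$ is also exact, in probability.

The restriction on $\log M$ is of the right order, because *MPCV* itself removes the factor $K$ when it searches all subsets.

**Theorem 2.5:** *Suppose that (C4) holds and $2s\le p$. Let the candidates be the least-squares fits on the $\binom ps$ sets of $s$ variables, and let $\hat D$ minimise (2). Then*

$$\sup_{\beta\in\Theta_s}E\|\bar\beta_{\hat D}-\beta\|^2\le C\sigma^2\,\frac{s\log(ep/s)}{n}.$$

### 2.3. Theoretical properties under convex models

We now assume (C1) with any $A$, and allow any quadratic loss. That is, the target is $L\beta$ for a given matrix $L$, and $\mathcal R_{K,M}$ and $R_n$ are defined accordingly. Prediction loss corresponds to $L=A$.

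For real $n>0$, $R_n$ refers to one observation $A\beta+\sigma n^{-1/2}Z$. It is non-increasing in $n$, and

$$R_n(t\Theta)=t^2R_{nt^2}(\Theta). \tag{7}$$

**Theorem 2.6:** *Under (C1), for every convex $\Theta$ and every integer $1\le r\le K$, we have $\mathcal R_{K,1}(\Theta)\le rR_{mr^2}(\Theta)$. In particular,*

$$\mathcal R_{K,1}(\Theta)\le\lceil\sqrt K\rceil\,R_n(\Theta).$$

The learner behind this bound adds $r-1$ simulated signals to its fold, estimates the total, and subtracts what it added. The bias is then shared equally among $r$ signals, of which only one is real. The variance grows, but averaging over folds absorbs the increase.

Now let $\Theta$ be the unit ball of a norm $\|\cdot\|_\Theta$ on $\mathbb R^p$. With independent random signs $\zeta_k$, its equal-norm type 2 constant for $K$ vectors is given by

$$T_K^2=\max_{x_1,\dots,x_K\in\Theta}\frac1K\,E\Big\|\sum_{k=1}^K\zeta_kx_k\Big\|_\Theta^2 .$$

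It satisfies $1\le T_K\le\sqrt K$, and equals one for an ellipsoid.

**Theorem 2.7:** *Under (C1), for every such $\Theta$ and all $A$ and $L$, we have $\mathcal R_{K,1}(\Theta)\le CR_n(T_K\Theta)$. Moreover,*

$$\frac{c\,T_K}{\log^2K}\ \le\ \sup_{A,\,L\ne0}\frac{\mathcal R_{K,1}(\Theta)}{R_n(\Theta)}\ \le\ C\,T_K^2 . \tag{8}$$

Hence, for any sequence of symmetric convex bodies with $K\to\infty$, the worst price is $K^{o(1)}$ if and only if $T_K=K^{o(1)}$. The connection between type 2 and linear methods goes back to the extension theorem of Maurey (1974). Our lower bound uses a duality argument of the kind found in Milman and Pisier (1986).

## 3. Examples

Both examples assume (C2), $\sigma=1$ and $L=\mathbf I_p$.

### 3.1. High-dimensional model

The $\ell_1$ ball is the constraint set of the LASSO.

**Corollary 3.1:** *Let $p=n\to\infty$ and $\Theta=\{\beta:\|\beta\|_1\le1\}$. If $\log K=o(\log n)$ and $\log M\le\sqrt m$, then $\mathcal R_{K,M}(\Theta)\ge(1-o(1))\sqrt K\,R_n(\Theta)$.*

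Theorem 2.6 is therefore sharp, including its constant, when $K$ is a perfect square or tends to infinity at such a rate.

### 3.2. Non-linear model

Fix $1\le q\le2$ and a smoothness $\kappa$ such that $\kappa'=\kappa+1/2-1/q>0$. For $p\ge n$, let

$$\Theta=\Big\{\beta\in\mathbb R^p:\sum_i(i^{\kappa'}|\beta_i|)^q\le1\Big\}.$$

For $q=2$ this is a Sobolev ellipsoid, the natural class for smoothing splines. For $q<2$ it is a Besov body, which allows spatially uneven smoothness. Its minimax risk is of order $n^{-2\kappa/(2\kappa+1)}$, and this upper bound holds for every $p$ (Donoho and Johnstone 1998).

**Corollary 3.2:** *There is $c>0$ such that, whenever $1+\log M\le c\,(n/K^{2\kappa'+1})^{1/(2\kappa+1)}$,*

$$\mathcal R_{K,M}(\Theta)\asymp K^{(2/q-1)/(2\kappa+1)}\,n^{-2\kappa/(2\kappa+1)}.$$

*All constants depend only on $q$ and $\kappa$.*

At the largest admissible $K$ the rate becomes $n^{-2\kappa'/(2\kappa'+1)}$, the minimax rate for linear estimators. The number of folds thus interpolates between the nonlinear and the linear theory.

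## 4. Discussion

The number of folds that can be afforded depends on the geometry of the model. In the settings above, $K\approx\log n$ costs a constant factor on ellipsoids, $\sqrt{\log n}$ on the $\ell_1$ ball, and $\log n$ in sparse regression. Having many observations per relevant variable in each fold does not prevent the loss, since Theorem 2.4 allows $m/s$ to be arbitrarily large.

The lower bounds concern the averaged predictor that *MPCV* validates. They do not restrict a model that is refitted to the whole sample, or thresholded after averaging. Rather, they show that some step beyond averaging and choosing from a moderate list is necessary. The proofs use Gaussian errors and disjoint folds. The learners in Section 2.3 come from a minimax argument and need not be easy to compute.

Two gaps remain. The right side of (4) can be small only for $M$ up to about $N^{s/2}$, whereas Theorem 2.5 uses about $N^s$ candidates, and we have not located the critical exponent. We have also not closed the gap between the two sides of (8).

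## Appendix

In the lower bounds we condition on the random seed, so that the $f_k$ are deterministic.

**Proof of Lemma 2.1:** The product rule for finite differences reads

$$\Delta_\alpha(GH)(\gamma)=\sum_{\delta\subset\alpha}\Delta_\delta G(\gamma)\,\Delta_{\alpha\setminus\delta}H(\gamma\cup\delta).$$

Since $\sum_{\delta\subset\alpha}w_1^{|\delta|}w_2^{|\alpha\setminus\delta|}=(w_1+w_2)^{|\alpha|}$, the Cauchy–Schwarz inequality gives

$$\sum_{\alpha\perp\gamma}\frac{|\Delta_\alpha(GH)(\gamma)|^2}{(w_1+w_2)^{|\alpha|}}\le\sum_{\delta\perp\gamma}\frac{|\Delta_\delta G(\gamma)|^2}{w_1^{|\delta|}}\sum_{\delta'\perp\gamma\cup\delta}\frac{|\Delta_{\delta'}H(\gamma\cup\delta)|^2}{w_2^{|\delta'|}}\le1.\qquad\blacksquare$$

**Proof of Theorem 2.2:** *Step 1: a general inequality.* Suppose that each fold has a family of laws $Q_\alpha$ indexed by all selections, and that given $\theta$ the folds are independent with laws $Q_\theta$. The families may differ between folds. Assume the following.

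(O) For every $\gamma$, the functions $\Lambda_\alpha=\sum_{\delta\subset\alpha}(-1)^{|\alpha\setminus\delta|}\,dQ_{\gamma\cup\delta}/dQ_\gamma$, $\alpha\perp\gamma$, are orthogonal in $L^2(Q_\gamma)$, with squared norms at most $w^{|\alpha|}$.

We claim that, with $\eta=(1+Kw)/N$, every fold average satisfies

$$E\exp(-t\|\bar\beta-a\mathbf 1_\theta\|^2/a^2)\le(\eta+e^{-2t})^{s/2},\qquad t>0. \tag{A1}$$

If $|g|\le1$ and $G(\alpha)=\int g\,dQ_\alpha$, then $\Delta_\alpha G(\gamma)=\int g\Lambda_\alpha\,dQ_\gamma$. So $G$ is $w$-bounded by Bessel's inequality. The function $F_\omega(\alpha)=E_\alpha e^{i\omega'\bar\beta}$ is a product of $K$ such functions, and is $Kw$-bounded by Lemma 2.1. Also $F_\omega(\theta)=\sum_{\alpha\subset\theta}\Delta_\alpha F_\omega(\emptyset)$.

Take $\omega\sim N(0,2ta^{-2}\mathbf I)$, so that $Ee^{i\omega'x}=e^{-t\|x\|^2/a^2}$. Put $c_\omega(\alpha)=E[1\{\alpha\subset\theta\}e^{-ia\omega'\mathbf 1_\theta}\mid\omega]$. The left side of (A1) equals

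$$E_\omega\sum_\alpha\Delta_\alpha F_\omega(\emptyset)\,c_\omega(\alpha)\le\Big\{\sum_\alpha(Kw)^{|\alpha|}E_\omega|c_\omega(\alpha)|^2\Big\}^{1/2}.$$

An expansion followed by the Cauchy–Schwarz inequality is also the method of Schramm and Wein (2022). With an independent copy $\tilde\theta$,

$$E_\omega|c_\omega(\alpha)|^2=E\big[1\{\alpha\subset\theta\cap\tilde\theta\}e^{-2t(s-|\theta\cap\tilde\theta|)}\big]\le N^{-2|\alpha|}(N^{-1}+e^{-2t})^{s-|\alpha|}.$$

There are $\binom sdN^d$ selections of size $d$, so the binomial theorem gives (A1).

*Step 2: condition (O) under (C2).* Let $Q_\alpha=N(a\mathbf 1_\alpha,\sigma^2m^{-1}\mathbf I)$. Then $\Lambda_\alpha=\prod_{i\in\alpha}(\ell_i-1)$, where the one-coordinate likelihood ratios $\ell_i$ are independent under $Q_\gamma$, with mean 1 and variance $e^{\mu^2}-1$. Thus (O) holds with $w=e^{6\mu^2}-1$.

*Step 3: condition (O) under (C3).* We keep the variance of the response fixed, as in Verzelen (2012). Under $Q_\alpha$, let the coefficient vector be $a\mathbf 1_\alpha$ and the error variance be $v_\alpha=\sigma^2+(s-|\alpha|)a^2$. For $\alpha=\theta$ this is the true model.

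Fix $\gamma$ and put $b=a^2/v_\gamma$. For one observation $(x,y)$, put $z=(y-a\mathbf 1_\gamma'x)/\sqrt{v_\gamma}$. Under $Q_{\gamma\cup\delta}$, the pair $(x,z)$ is Gaussian with standard marginals and cross-covariance $u_\delta=\sqrt b\,\mathbf 1_\delta$, where $\|u_\delta\|<1$. By Mehler's formula, for $\delta\neq\emptyset$ its density relative to $Q_\gamma$ is

$$\sum_{l\ge0}\|u_\delta\|^l\,h_l(u_\delta'x/\|u_\delta\|)\,h_l(z),$$

where the $h_l$ are the orthonormal Hermite polynomials. Two such densities have inner product $(1-u_\delta'u_{\delta'})^{-1}$. For $m$ observations the inner product is

$$(1-b|\delta\cap\delta'|)^{-m}=E\,e^{b\Gamma|\delta\cap\delta'|},\qquad\Gamma\sim\mathrm{Gamma}(m,1).$$

Taking alternating sums over $\delta\subset\alpha$ and $\delta'\subset\alpha'$ gives $\langle\Lambda_\alpha,\Lambda_{\alpha'}\rangle=1\{\alpha=\alpha'\}E(e^{b\Gamma}-1)^{d}$, where $d=|\alpha|$.

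Now $d\le s\le m$, $db\le1/2$ and $mb\le\mu^2$. Using $e^x-1\le xe^x$,

$$E(e^{b\Gamma}-1)^d\le\frac{b^d\,m(m+1)\cdots(m+d-1)}{(1-db)^{m+d}}\le(2\mu^2e^{4\mu^2})^d\le(e^{6\mu^2}-1)^d .$$

So (O) holds with the same $w$.

*Step 4.* If $\eta\ge\varepsilon$, then (4) is trivial. Otherwise take $e^{2t}=\varepsilon/\eta$. By Markov's inequality and (A1), one candidate satisfies the event in (4) with probability at most

$$\{e^{-2t\varepsilon}(1+\eta e^{2t})\}^{s/2}\le(e\eta/\varepsilon)^{\varepsilon s/2}.$$

A union bound finishes the proof. $\blacksquare$

**Proof of Corollary 2.3:** Take $\mu^2=\log(N/K)/12$ and $\varepsilon=1/2$. Under (C3), the side conditions of Theorem 2.2 follow from $m\ge s\log N$. We have $\eta\le(K/N)^{1/2}$ and $2e\le900^{1/4}$. The right side of (4) is therefore at most

$$M(K/N)^{s/16}\le900^{-1/32}<0.81.$$

Hence the Bayes risk is at least $0.19\,sa^2/2$, which gives the lower bound.

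For the upper bound, recall that soft thresholding at $\lambda$ of a $N(u,1)$ variable has risk

$$r(\lambda,u)\le\min\{e^{-\lambda^2/2}+u^2,\ 1+\lambda^2\} \tag{A2}$$

(Johnstone 2019, Section 8.2). On each fold, threshold at $\lambda\sigma m^{-1/2}$ with $\lambda^2=2\log\{p/(Ks)\}$. At a null coordinate the fits have mean zero, so their average has risk at most $\sigma^2e^{-\lambda^2/2}/(mK)=\sigma^2s/(mp)$. At any other coordinate the risk is at most $\sigma^2(1+\lambda^2)/m$, by convexity. The total is at most $\sigma^2s(2+\lambda^2)/m\le3\sigma^2s\log(N/K)/m$. $\blacksquare$

**Proof of Theorem 2.4:** First suppose that fold $k$ observes $\mu_k\mathbf 1_\theta+Z_k$, where $\mu_k\ge0$ and $\mu_k^2\le2(1-\varepsilon/2)\log N$. After rescaling, this includes (C2).

Put $\tau=(\varepsilon/8)\sqrt{2\log N}$. Call a block *bad* if the noise at its signal coordinate exceeds $\tau$ in some fold. Blocks are bad independently of each other and of $\theta$, each with probability at most $KN^{-\varepsilon^2/64}$.

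Condition on the set of bad blocks, and on the signal and the data within them. In the other blocks the signal positions are still uniform, and given these positions all coordinates of all folds are independent. Each signal coordinate has the law $N(\mu_k,1)$ truncated above at $\mu_k+\tau$. Its density relative to $N(0,1)$ is at most

$$2\exp(\mu_k^2/2+\mu_k\tau)\le2N^{1-\varepsilon/4}=:w.$$

This density has mean 1 and variance at most $w$ under $N(0,1)$. So (O) holds as in Step 2, and $\eta=(1+Kw)/N\le3KN^{-\varepsilon/4}$.

Apply (A1) to the coordinates of $\bar\beta$ in the good blocks, noting that dropping coordinates only reduces the distance. Averaging over the conditioning gives

$$E\exp(-t\|\bar\beta-\beta\|^2/a^2)\le\big(KN^{-\varepsilon^2/64}+\sqrt\eta+e^{-t}\big)^s .$$

Take $e^{-t}=N^{-\varepsilon^2/100}$. Since $K=N^{o(1)}$, the right side is eventually at most $(2e^{-t})^s$. By Markov's inequality and a union bound, the event in (5) has probability at most

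$$M\,(2N^{-\varepsilon^3/100})^s\le N^{-\varepsilon^3s/200} \tag{A3}$$

eventually. This proves (5) under (C2). Letting $\varepsilon\downarrow0$ and using $\mathcal R_{K,M}\le R_m\sim K\psi_n$ gives (6).

Under (C3), put $v=\sigma^2+sa^2$ and $\varrho=sa^2/v$. Each observation satisfies $y\sim N(0,v)$ and $x\mid y\sim N(\beta y/v,\mathbf I-\beta\beta'/v)$. Let $P$ be the joint law of $\theta$ and the data, and let $\tilde P$ be the law obtained by replacing this conditional covariance by $\mathbf I$. Then

$$\int\Big(\frac{dP}{d\tilde P}\Big)^2d\tilde P=(1-\varrho^2)^{-n/2}=e^{o(s\log N)}, \tag{A4}$$

because $\varrho\to0$ and $n\varrho^2\le4(K^2s\log N/n)\,s\log N$.

Under $\tilde P$, condition on the responses and on the components of the columns of each $\mathbf X_k$ orthogonal to $\mathbf Y_k$. These are independent of $\theta$. What remains of fold $k$ is $\mathbf X_k'\mathbf Y_k/\|\mathbf Y_k\|=\mu_k\mathbf 1_\theta+Z_k$, with $\mu_k=a\|\mathbf Y_k\|/v$.

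Let $\mathcal E$ be the event that $\|\mathbf Y_k\|^2/(mv)\le(1-\varepsilon/2)/(1-\varepsilon)$ for all $k$. Since $K=o(m)$, Chebyshev's inequality gives $P(\mathcal E)\to1$. On $\mathcal E$ the $\mu_k$ obey the bound assumed at the start. Hence the intersection of $\mathcal E$ with the event in (5) has $\tilde P$-probability bounded by (A3). By (A4) and the Cauchy–Schwarz inequality, its $P$-probability also tends to zero. $\blacksquare$

**Proof of Theorem 2.5:** Let $g_k=\mathbf X_k'\xi_k/m$ and $g_0=K^{-1}\sum_{k\ge1}g_k$. Let $u_k$ be the largest Euclidean norm of $2s$ coordinates of $g_k$, and put $U^2=u_0^2+K^{-2}\sum_{k\ge1}u_k^2$. By (C4), chi-square tails and a union bound over subsets, $EU^2\le C\sigma^2s\log(ep/s)/n$.

Fix a candidate set $D$. Write $h_k=\hat\beta_{k,D}-\beta$, $h=K^{-1}\sum_kh_k$ and $h_{(-k)}=(Kh-h_k)/(K-1)$. All of these are $2s$-sparse. Comparing $\hat\beta_{k,D}$ with the restriction of $\beta$ to $D$ gives

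$$\|\mathbf X_kh_k\|^2/m\le\|\mathbf X_k\beta_{D^c}\|^2/m+2u_k\|h_k+\beta_{D^c}\|.$$

Hence $\|h_k\|\le C(\|\beta_{D^c}\|+u_k)$. Since $h=-\beta$ on $D^c$, we also have $\|\beta_{D^c}\|\le\|h\|$.

Apart from a term that does not depend on $D$, criterion (2) equals

$$\Phi(D)=\frac1n\sum_k\|\mathbf X_kh_{(-k)}\|^2-\frac{2K}{K-1}\,g_0'h+\frac{2}{K(K-1)}\sum_kg_k'h_k .$$

The last two terms are at most $C(U\|h\|+U^2)$ in absolute value. The $h_{(-k)}$ have mean $h$, so the first term is at least $\|h\|^2/2$. Therefore $\|h\|^2\le4\Phi(D)+CU^2$ for every $D$.

Let $D^*$ be a candidate containing the support of $\beta$, with averaged error $h^*$. For this set $\|h_k\|\le Cu_k$, so $\Phi(D^*)\le C(\|h^*\|^2+U^2)$. Its fits are independent and unbiased, so $E\|h^*\|^2\le2\sigma^2s/n$. The result follows from $\Phi(\hat D)\le\Phi(D^*)$. $\blacksquare$

**Proof of Theorem 2.6:** If one learner $f$ is used on every fold, the fold average has risk

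$$\rho(f,\beta)=\|E_\beta f-L\beta\|^2+K^{-1}E_\beta\|f-E_\beta f\|^2 .$$

Let $\pi$ be a finitely supported prior on $\Theta$. Draw $\beta_1,\dots,\beta_r$ independently from $\pi$, and put $S=\sum_l\beta_l$ and $V=AS+\sigma m^{-1/2}Z$. Let $g(V)=E(LS\mid V)$, $e=g(V)-LS$ and $b_r(\pi)=E\|e\|^2$. We claim that

$$\mathcal R_{K,1}(\Theta)\le r^{-1}\sup_\pi b_r(\pi). \tag{A5}$$

With $S'=S-\beta_1$, define the bounded learner $f(v)=E\{g(v+AS')-LS'\}$. Then

$$f(A\beta_1+\sigma m^{-1/2}Z)-L\beta_1=E(e\mid\beta_1,Z).$$

Since $Ee=0$, the $r+1$ vectors

$$E(e\mid\beta_1),\ \dots,\ E(e\mid\beta_r),\qquad E(e\mid\beta_1,Z)-E(e\mid\beta_1)$$

are projections of $e$ on mutually orthogonal subspaces. Orthogonality of this kind also underlies Artstein et al. (2004). By symmetry, each of the first $r$ has mean square equal to the integrated squared bias of $f$. The mean square of the last is the integrated variance. As $r\le K$, Bessel's inequality gives $\int\rho(f,\beta)\,d\pi\le b_r(\pi)/r$.

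It remains to remove the prior. Let $\rho_0$ be finite and larger than the right side of (A5). The risk $\rho$ is convex in $f$. By the separating hyperplane theorem, each finite subset of $\Theta$ admits a bounded $f$ with $\rho(f,\beta)\le\rho_0$ on that subset.

Fix $\beta_0\in\Theta$ and consider the convex sets $\mathcal C_\beta=\{f\in L^2(P_{\beta_0}):\rho(f,\beta)\le\rho_0\}$. Each is closed. Indeed, a convergent sequence in $\mathcal C_\beta$ converges in $P_\beta$-probability and is bounded in $L^2(P_\beta)$, so its means converge and Fatou's lemma applies to its variances. These sets are therefore weakly closed, and $\mathcal C_{\beta_0}$ is bounded, hence weakly compact. They have the finite intersection property, so they have a common element. This proves (A5).

If $\Theta$ is convex, then $S\in r\Theta$. Hence $b_r(\pi)\le R_m(r\Theta)=r^2R_{mr^2}(\Theta)$ by (7). The choice $r=\lceil\sqrt K\rceil$ gives the last statement. $\blacksquare$

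**Proof of Theorem 2.7:** *Upper bounds.* We use (A5) with $r=K$. Centring $S$ does not change $b_K(\pi)$, so let $ES=0$. Put $\Theta'=\sqrt K\,T_K\Theta$. Symmetrisation gives $E\|S\|_{\Theta'}^2\le4$. Let $J$ be the least integer $i\ge1$ with $S\in2^i\Theta'$. Then $E4^J\le20$.

Take $R'>R_m(\Theta')$ and an estimator $g$ whose risk at sample size $m$ is at most $R'$ on $\Theta'$. With an independent standard normal $Z'$, define

$$G_i(V)=2^iE\big\{g\big(2^{-i}V+\sigma m^{-1/2}\sqrt{1-4^{-i}}\,Z'\big)\mid V\big\}.$$

Given $S$ with $J\le i$, the squared bias of $G_i$ for $LS$ is at most $4^iR'$. Its centred part is $2^i\mathcal T_{2^{-i}}h(Z)$. Here $\mathcal T_\varrho$ is the Ornstein–Uhlenbeck operator with correlation $\varrho$, and $h(z)$ is $g(2^{-i}AS+\sigma m^{-1/2}z)$ minus its mean, so that $\|h\|_2^2\le R'$.

Nelson's (1973) inequality states that $\|\mathcal T_{1/\sqrt3}h\|_4\le\|h\|_2$. It holds for vector-valued $h$ because $\|\mathcal T_\varrho h\|\le \mathcal T_\varrho\|h\|$ pointwise. Also $\|\mathcal T_\varrho h\|_2\le\varrho\|h\|_2$ for centred $h$. Hence the centred part of $G_i$ has fourth moment at most $9R'^2$.

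Let $\tilde S$ be a conditionally independent copy of $S$ given $V$, with index $\tilde J$, and let $I=\max(J,\tilde J)$. Then $E4^I\le40$. By symmetry and the Cauchy–Schwarz inequality,

$$b_K(\pi)=\tfrac12E\|LS-L\tilde S\|^2\le2E\|G_I-LS\|^2\le4R'\,E4^I+12R'\sum_i\mathrm{Prob}(I=i)^{1/2}\le CR'.$$

By (A5) and (7), $\mathcal R_{K,1}(\Theta)\le CK^{-1}R_m(\Theta')=CR_n(T_K\Theta)\le CT_K^2R_n(\Theta)$.

*Lower bound.* Let $x_1,\dots,x_K$ attain $T_K$, and let $F$ be their span, with the norm $\|\cdot\|_\Theta$ and dual norm $\|\cdot\|_*$. For $G\sim N(0,\mathbf I_K)$, choose measurably a functional $\varphi(G)$ on $F$, of norm at most one, with $\varphi(G)(\sum_kG_kx_k)=\|\sum_kG_kx_k\|_\Theta$. Put $v_k=E\{G_k\varphi(G)\}$.

For functions with values in a $d$-dimensional normed space, the projection onto the first Gaussian chaos has $L^2$ norm at most $C\log(1+d)$ (Pisier 1989, Chapter 2). This fact, and the inequalities of Jensen and Kahane, give respectively

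$$E\Big\|\sum_kG_kv_k\Big\|_*\le C\log K,\qquad \sum_kv_k(x_k)=E\Big\|\sum_kG_kx_k\Big\|_\Theta\ge c\sqrt K\,T_K.$$

Let $\lambda_1\ge\dots\ge\lambda_K$ be the singular values of the matrix $(v_k(x_l))_{k,l}$, with left singular vectors $u_j$. Their sum is at least the trace, so some $d$ satisfies

$$d\lambda_d\ge c\sqrt K\,T_K/\log K. \tag{A6}$$

Define $B:F\to\mathbb R^d$ by $(Bx)_j=\lambda_j^{-1}\sum_k(u_j)_kv_k(x)$, and extend it linearly to $\mathbb R^p$. The Gram matrix $\Pi$ of $Bx_1,\dots,Bx_K$ is an orthogonal projection of rank $d$. The vector $\lambda_d\sum_{j\le d}Z_ju_j/\lambda_j$ has covariance at most $\mathbf I_K$, so

$$E\sup_{x\in\Theta\cap F}Z'Bx\le C\lambda_d^{-1}\log K. \tag{A7}$$

Let $Q$ be the orthogonal projection on $F^\perp$. Take $L=B$, and choose $A$ so that, after rescaling, each fold observes $(B\beta,tQ\beta)$ in standard normal noise.

We first bound $R_n$. The means over folds are $W_1=B\beta+K^{-1/2}Z$ and $W_2=tQ\beta+K^{-1/2}\tilde Z$. Minimise $\|W_1-Bb\|^2+t^{-1}\|W_2-tQb\|^2$ over $b\in\Theta$. The loss of the minimiser is at most

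$$\sup_{h\in2\Theta}\big\{2K^{-1/2}(Z'Bh+\tilde Z'Qh)-t\|Qh\|^2\big\}.$$

By compactness, this decreases to $4K^{-1/2}\sup_{x\in\Theta\cap F}Z'Bx$ as $t\to\infty$. For large $t$, (A7) therefore gives $R_n\le C\log K/(\lambda_d\sqrt K)$.

Now take a fold average with finite risks $\rho(\beta)$ and mean $H(\beta)$. Under $\beta=0$, the one-fold likelihood ratios of $x_1,\dots,x_K$ have covariance matrix $(e^{\Pi_{kl}}-1)_{k,l}$. Entrywise powers of $\Pi$ are principal submatrices of its tensor powers, so this covariance has operator norm at most $e-1<2$. Consequently

$$\sum_l\|H(x_l)-H(0)\|^2\le\frac2K\sum_kE_0\|f_k-E_0f_k\|^2=2K\{\rho(0)-\|H(0)\|^2\}.$$

Writing $Bx_l=\{Bx_l-H(x_l)\}+\{H(x_l)-H(0)\}+H(0)$, we obtain

$$d=\sum_l\|Bx_l\|^2\le3\sum_l\rho(x_l)+6K\rho(0).$$

This inequality survives averaging over the seed, so $\mathcal R_{K,1}\ge d/(9K)$. With (A6) and the bound on $R_n$, this proves (8). $\blacksquare$

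**Proof of Corollary 3.1:** By (A2) with $\lambda^2=\log n$, soft thresholding of the full sample gives

$$R_n\le n^{-1/2}+\{(1+\log n)/n\}^{1/2}.$$

Take $s=\lfloor(m/\log n)^{1/2}\rfloor$. Then $2\log N\sim\log n$, and the conditions of Theorem 2.4 hold. Its prior eventually has $sa\le1$, so it is supported on $\Theta$. Hence $\mathcal R_{K,M}\ge(1-o(1))(1-\varepsilon)^2(\log n/m)^{1/2}$ for every $\varepsilon$. $\blacksquare$

**Proof of Corollary 3.2:** For a weighted $\ell_q$ norm with $q\le2$, we have $E\|\sum_k\zeta_kx_k\|^q\le\sum_k\|x_k\|^q$. Kahane's inequality then gives $T_K\le CK^{1/q-1/2}$. By Theorem 2.7 and (7),

$$\mathcal R_{K,1}\le CT_K^2(nT_K^2)^{-2\kappa/(2\kappa+1)},$$

which is the upper bound.

For the lower bound, put $s_0=(n/K^{2\kappa'+1})^{1/(2\kappa+1)}$. The hypothesis, with $c\le1$, gives $s_0\ge1$ and hence $Ks_0\le n$. Let $s=\lfloor c_1s_0\rfloor$, $N=900K$ and $a^2=\log(900)/(12m)\le K/n$. For small $c_1$ we have $sN\le p$, and every $\beta$ in the support of $\pi_a$ satisfies

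$$\|\beta\|_\Theta\le s^{1/q}a(sN)^{\kappa'}\le900^{\kappa'}(s/s_0)^{\kappa+1/2}\le1 .$$

If $c$ is small relative to $c_1$, then $s\ge1$ and $M\le900^{s/32}$. The proof of Corollary 2.3 now gives $\mathcal R_{K,M}\ge c'Ks_0/n$ for some $c'>0$, which is the stated rate. $\blacksquare$
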